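# Convergence rates for wavelet copula estimation: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina, Morettin and Toloi (2020) gave rates for the mean integrated squared error of a rank-based wavelet estimator of a copula: $n^{-(s+2)/(s+4)}$ for independent data and $n^{-1}$ for $\alpha$-mixing time series, at prescribed resolution levels. We obtain both rates from one short argument, for continuous margins and copulas in the Besov ball defined in that paper. The estimator is an orthogonal projection of the empirical copula, and a deterministic inequality for ranks reduces its stochastic error to the variance of an average of indicators. The constants are explicit, ties are allowed, and the only dependence condition needed for a stationary series is summability of the mixing coefficients.

*Key words and phrases.* Empirical copula, wavelets, orthogonal projection, ranks, strong mixing.

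## 1 Introduction

When the margins of a continuous random vector are unknown, its copula is usually estimated from ranks. The basic estimator is the empirical copula of Rüschendorf (1976) and Deheuvels (1979). Morettin et al. (2010) smoothed it with wavelets. Genest, Masiello and Tribouley (2009) expanded the copula density in wavelets, and Ngounou Bakam and Pommeret (2020) expanded it in Legendre polynomials.

Medina, Morettin and Toloi (2020), hereafter MMT, expanded the copula function itself. Their Theorems 2.1 and 2.2 give convergence rates for independent and for mixing data. Their proofs treat the coefficients one at a time. The independent case uses the Dvoretzky–Kiefer–Wolfowitz and Rosenthal inequalities. The mixing case uses a Glivenko–Cantelli theorem, a separation of short and long lags, and Davydov's inequality.

Empirical process theory offers another route. For independent data, the error of the empirical copula can be bounded through the uniform exponential inequality of Kiefer (1961). Under conditions on the partial derivatives of the copula, Segers (2012) proved weak convergence of the empirical copula process, and Bücher and Volgushev (2013) extended this to time series. Weak convergence alone, however, does not bound a mean squared error.

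In this note we prove both theorems of MMT without any of these tools. Since the estimator is an orthogonal projection of the empirical copula, all its coefficients can be treated at once. We then bound the effect of the ranks in $L^2$, for each fixed sample, by the errors of the two marginal empirical distribution functions. No supremum of a random process appears, and the only probabilistic step is the calculation of a variance at a fixed point.

Several ingredients are known. The link between wavelet smoothing and the empirical copula underlies Morettin et al. (2010) and the simulations of MMT, although the proofs in MMT do not use it. Comparison with an estimator that knows the margins is standard, as in Genest, Masiello and Tribouley (2009). So is counting ranks one coordinate at a time; see Segers, Sibuya and Tsukahara (2017, Proposition 2.8). The form of the margins of the empirical copula under ties is recorded, for example, in Medovikov (2026). The variance bound under mixing is classical; see Rio (2017). Our contribution is to join these through the $L^2$ inequality (A.3), which we have not seen stated elsewhere. Every estimate used is proved below.

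Section 2 defines the estimator and states the two theorems. Section 3 contains concluding remarks, and the proofs are in the Appendix.

## 2 Wavelet estimators

Let $(X_t,Y_t)$, $t=1,\dots,n$, have a common distribution function $H$, with continuous margins $F,G$ and copula $C$. Then $(F(X_t),G(Y_t))$ has distribution function $C$. Continuity of the margins is assumed throughout; in MMT it is implicit in their formula (2.5).

As in the Appendix of MMT, we take wavelets such that, for each resolution level $l\ge l_0$,

$$\{\Phi_{l,\mathbf k}\}_{\mathbf k}\cup\{\Psi^\mu_{j,\mathbf k}\}_{j\ge l,\ \mathbf k,\ \mu=h,v,d}$$

is an orthonormal basis of $L^2([0,1]^2)$. Here $l_0\ge0$ is the coarsest level, and all levels below are understood to be at least $l_0$. Write $c_{l,\mathbf k}$ and $d^\mu_{j,\mathbf k}$ for the coefficients of $C$, and $\|c_{l\cdot}\|_2$ and $\|d_{j\cdot}\|_2$ for their Euclidean norms at a fixed level.

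With $F_n$ and $G_n$ the marginal empirical distribution functions, the estimator of MMT is

$$\tilde C_l=\sum_{\mathbf k}\tilde c_{l,\mathbf k}\Phi_{l,\mathbf k},\qquad
\tilde c_{l,\mathbf k}=\frac1n\sum_{t=1}^n\int_{G_n(Y_t)}^1\int_{F_n(X_t)}^1\Phi_{l,\mathbf k}(u,v)\,du\,dv. \tag{2.1}$$

Its mean integrated squared error is $\operatorname{MISE}(\tilde C_l,C)=\mathbb E\|\tilde C_l-C\|_2^2$.

The smoothness assumption is that of MMT, with the Besov norm defined in their Appendix.

**(A1)** For some $s>0$, $1\le q<\infty$ and $M>0$, the copula lies in the ball $\mathfrak B^{s,q}_2(M)$, that is,

$$\|c_{l_0\cdot}\|_2+\Big(\sum_{j\ge l_0}\big(2^{j(s+2)}\|d_{j\cdot}\|_2\big)^q\Big)^{1/q}\le M .$$

For the estimator at level $l$, we use (A1) only through its consequence

$$\|d_{j\cdot}\|_2\le M2^{-j(s+2)},\qquad j\ge l. \tag{2.2}$$

The index $s$ of MMT corresponds to smoothness $s+2$ in the more common convention; see Remark 2.3.

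### 2.1 The i.i.d. case

The first result contains Theorem 2.1 of MMT.

**Theorem 2.1.** *Suppose that the observations are i.i.d., with continuous margins and a copula satisfying* (A1). *Then, for every $n$ and $l$,*

$$\operatorname{MISE}(\tilde C_l,C)\le\frac{49}{4n}+2M^2\,2^{-2l(s+2)}. \tag{2.3}$$

*In particular, if $2^{l^*}\le n^{\frac1{2(s+4)}}<2^{l^*+1}$, then*

$$\sup_{C\in\mathfrak B^{s,q}_2(M)}n^{\frac{s+2}{s+4}}\operatorname{MISE}(\tilde C_{l^*},C)\le\frac{49}4+2^{2s+5}M^2. \tag{2.4}$$

The proof is given in the Appendix.

### 2.2 The time series case

Now let $\{(X_t,Y_t),\,t\in\mathbb Z\}$ be strictly stationary. Its mixing coefficients are

$$\alpha(p)=\sup|P(A\cap B)-P(A)P(B)|,$$

where $A$ ranges over $\sigma\{(X_t,Y_t):t\le0\}$ and $B$ over $\sigma\{(X_t,Y_t):t\ge p\}$. We assume that they are summable:

**(A3′)** $\ \kappa:=\frac14+2\sum_{p\ge1}\alpha(p)<\infty$.

Assumption (A3) of MMT requires $\sum_{p\ge N}\alpha(p)^{1-2/r}=O(N^{-1})$ with $r>2$. It implies (A3′), because $\alpha(p)\le\alpha(p)^{1-2/r}$. Their assumptions (A2) and (A4) are not used here. Hence the next result contains Theorem 2.2 of MMT.

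**Theorem 2.2.** *Suppose that the process is strictly stationary with continuous margins, and that* (A1) *and* (A3′) *hold. Then, for every $n$ and $l$,*

$$\operatorname{MISE}(\tilde C_l,C)\le\frac{49\kappa}{n}+2M^2\,2^{-2l(s+2)}. \tag{2.5}$$

*In particular, if $2^{l^*}\le n^{\frac1{2(s+2)}}<2^{l^*+1}$, then*

$$\operatorname{MISE}(\tilde C_{l^*},C)\le\big(49\kappa+2^{2s+5}M^2\big)\,n^{-1}, \tag{2.6}$$

*and the same bound holds at every level $l\ge l^*$.*

The proof is given in the Appendix.

**Remark 2.3.** The exponent $s+2$ in (2.2) is necessary for either rate, however the Besov spaces are indexed. Suppose that, for a given $C$, the rate in (2.4) or (2.6) holds for all $n$ with some constant $K$. Identity (A.1) below and the choice of $l^*$ give

$$\|d_{l^*\cdot}\|_2^2\le\operatorname{MISE}(\tilde C_{l^*},C)\le K2^{-2l^*(s+2)}.$$

Every level occurs as $l^*$ for some $n$, so (2.2) holds with $M=\sqrt K$.

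**Remark 2.4.** Continuous margins do not exclude ties in a time series. For the moving maximum $X_t=\max(\xi_t,\xi_{t+1})$ of i.i.d. uniform variables, $P(X_t=X_{t+1})=1/3$; compare Bücher and Segers (2014). The proof covers tied and untied samples together.

## 3 Conclusions

Both theorems follow from Pythagoras' theorem, a deterministic inequality for ranks and a variance bound. No property of the wavelets is used except that they form an orthonormal basis.

The resulting bound on the stochastic error does not depend on the resolution level. Consequently, under (A1), independent data also attain the rate $n^{-1}$ at the levels given in Theorem 2.2, with $\kappa=1/4$.

The argument also supplies the required order for the error caused by estimating the margins. For independent data, the bound on this term in display (A.4) of MMT exceeds their stated rate by a factor $\log n$. In their time series proof, the term is only asserted to be $o(1)$. Here it is $O(n^{-1})$ in both cases.

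## Appendix

### Proof of Theorem 2.1

For $(u,v)\in[0,1]^2$, define the empirical copula and its counterpart with known margins,

$$C_n(u,v)=\frac1n\sum_{t=1}^n\mathbb I\{F_n(X_t)\le u,\ G_n(Y_t)\le v\},$$

$$D_n(u,v)=\frac1n\sum_{t=1}^n\mathbb I\{F(X_t)\le u,\ G(Y_t)\le v\},$$

and put $Z=D_n-C$. Norms of functions are taken with respect to Lebesgue measure on $[0,1]^2$ or $[0,1]$. Steps 1 and 2 hold for every fixed sample.

**Step 1: projection.** Definition (2.1) says that $\tilde c_{l,\mathbf k}=\langle C_n,\Phi_{l,\mathbf k}\rangle$. Thus $\tilde C_l=P_lC_n$, where $P_l$ is the orthogonal projection onto the span of $\{\Phi_{l,\mathbf k}\}_{\mathbf k}$. By Pythagoras' theorem,

$$\|\tilde C_l-C\|_2^2=\|P_l(C_n-C)\|_2^2+\sum_{j\ge l}\|d_{j\cdot}\|_2^2. \tag{A.1}$$

A projection does not increase the norm. By (2.2), the last sum is dominated by a geometric series with ratio less than $1/2$. Therefore

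$$\|\tilde C_l-C\|_2^2\le\|C_n-C\|_2^2+2M^2\,2^{-2l(s+2)}. \tag{A.2}$$

**Step 2: ranks.** We claim that

$$\|C_n-C\|_2\le\|Z\|_2+3\|Z(\cdot,1)\|_2+3\|Z(1,\cdot)\|_2. \tag{A.3}$$

Let $na(u)$ and $n\tilde a(u)$ be the sizes of the index sets

$$\{t:F(X_t)\le u\}\qquad\text{and}\qquad\{t:F_n(X_t)\le u\},$$

and define $b(v)$ and $\tilde b(v)$ in the same way from the $Y_t$. Since $F$ and $F_n$ are nondecreasing, each of the two sets has the form $\{t:X_t\le x\}$ for some real $x$. Hence they are nested, and they differ in exactly $n|\tilde a(u)-a(u)|$ indices. The same holds in the second coordinate. An index counted by only one of $C_n(u,v)$ and $D_n(u,v)$ lies in one of these two differences, so

$$|C_n(u,v)-D_n(u,v)|\le|\tilde a(u)-a(u)|+|\tilde b(v)-b(v)|. \tag{A.4}$$

The range of $F_n$ is a finite set containing $0$ and $1$. Let $w<w'$ be consecutive points of it, and let $u\in[w,w')$. We make two observations.

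- We have $\tilde a(u)=w$. Indeed, write $w=F_n(x)$. Since $F_n$ jumps at every observation, $F_n(X_t)\le u$ holds exactly when $X_t\le x$.
- We have $|a(u)-u|\ge\min(u-w,\,w'-u)$. Indeed, $a(u)$ is the relative size of a set $\{t:X_t\le x'\}$, so it belongs to the range of $F_n$.

It follows that

$$\int_w^{w'}(\tilde a(u)-u)^2\,du=\frac{(w'-w)^3}{3}
=4\int_w^{w'}\min(u-w,\,w'-u)^2\,du\le4\int_w^{w'}(a(u)-u)^2\,du .$$

Summing over these intervals gives $\|\tilde a-\mathrm{id}\|_2\le2\|a-\mathrm{id}\|_2$, where $\mathrm{id}(u)=u$. Since $a(u)-u=Z(u,1)$, we get $\|\tilde a-a\|_2\le3\|Z(\cdot,1)\|_2$. Likewise, $\|\tilde b-b\|_2\le3\|Z(1,\cdot)\|_2$. Now (A.3) follows from (A.4) and $C_n-C=Z+(C_n-D_n)$.

**Step 3: variance.** Square (A.3), use $(x+3y+3z)^2\le7(x^2+3y^2+3z^2)$, and take expectations. By Fubini's theorem,

$$\mathbb E\|C_n-C\|_2^2\le49\sup_{(u,v)\in[0,1]^2}\mathbb E\big[Z(u,v)^2\big]. \tag{A.5}$$

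So far, independence has not been used. For i.i.d. data, $nD_n(u,v)$ is binomial with parameters $n$ and $C(u,v)$, so $\mathbb E[Z(u,v)^2]\le1/(4n)$. With (A.2) and (A.5), this proves (2.3).

Finally, $2^{l^*+1}>n^{1/(2(s+4))}$ gives $2^{-2l^*(s+2)}\le2^{2s+4}n^{-(s+2)/(s+4)}$. Since also $n^{-1}\le n^{-(s+2)/(s+4)}$, we obtain (2.4). $\square$

### Proof of Theorem 2.2

Inequalities (A.2) and (A.5) remain valid, and only the variance changes. Fix $(u,v)$ and let $I_t=\mathbb I\{F(X_t)\le u,\ G(Y_t)\le v\}$. These indicators have mean $C(u,v)$ and variance at most $1/4$. By stationarity and the definition of $\alpha(p)$, we have $|\operatorname{Cov}(I_t,I_{t+p})|\le\alpha(p)$. Hence

$$\mathbb E\big[Z(u,v)^2\big]=\operatorname{Var}\Big(\frac1n\sum_{t=1}^nI_t\Big)\le\frac1{n^2}\Big(\frac n4+2\sum_{p=1}^{n-1}(n-p)\alpha(p)\Big)\le\frac\kappa n,$$

which proves (2.5). For $l\ge l^*$ we have $2^{l+1}>n^{1/(2(s+2))}$, so $2^{-2l(s+2)}\le2^{2s+4}n^{-1}$. This gives (2.6) at all such levels. $\square$
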